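\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}
\title{Smoothness of the ruin probability of a Hermite-driven surplus\\ via Malliavin calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a surplus driven by a Hermite process of any order $q$ and Hurst index $H\in(1/2,1)$. These processes arise as limits of claims with a long memory, and they are non-Gaussian for $q\ge2$. The premium rate is a smooth Lipschitz function of the surplus, with derivatives of polynomial growth. We prove that the finite-time ruin probability is infinitely differentiable, jointly in the positive initial capital, the horizon, the premium parameters, the volatility and the Hurst index. The same holds for ultimate ruin if the premium rate lies between two positive constants. In particular, the ruin time and the supremum of a drifted Hermite process have smooth densities on $(0,\infty)$. The proof shows that ruin can be decided, with error probability $\varepsilon$, from a number of adaptively chosen observations that is polynomial in $\log(1/\varepsilon)$, and it integrates by parts on those observations only. For a constant premium with known positive normalized drift, we obtain asymptotically exact confidence intervals when the order $q\ge2$, the Hurst index and the volatility are all unknown.
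\end{abstract}

\section{Introduction}
The surplus model of Lundberg \cite{Lundberg},
\[
X_t=x+ct-\sum_{i=1}^{N_t}U_i ,
\]
has Poisson arrivals and independent claims. Michna \cite{Michna} showed that, when the correlations of the claims decay slowly, the rescaled surplus can converge to a drifted fractional Brownian motion. Nakamura and Shimizu \cite{NS} adopted this limit as a statistical model with a known Hurst index. They differentiated its ruin probability in the volatility by Malliavin calculus, and the delta method then gave them a confidence interval.

The decay of the correlations does not determine the limit, however. Let $U_i=G(\xi_i)$ be square integrable, where $\xi$ is a stationary standard Gaussian sequence whose correlation at lag $k$ is asymptotic to a positive multiple of $k^{-d}$. If the centered function $G$ has Hermite rank $q$ and $qd<1$, the normalized partial sums converge to the \emph{Hermite process} $Z$ of order $q$ with Hurst index $H=1-qd/2$; see Dobrushin and Major \cite{DM} and Taqqu \cite{Taqqu}. This process has the covariance of a fractional Brownian motion, but it is Gaussian only for $q=1$. The gamma claims $U_i=\xi_i^2$ already lead to $q=2$, the Rosenblatt process. Moreover, an insurer has to estimate $H$ as well as the volatility. Inference on ruin under a long memory therefore calls for differentiability in $H$, for a noise that is not Gaussian.

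Earlier results on the regularity of such probabilities concern Gaussian noise. Florit and Nualart \cite{FN}, Lanjri Zadi and Nualart \cite{LN}, and Gobet and Kohatsu-Higa \cite{GK} integrate by parts in a direction that translates all candidates for the maximum by the same amount. This is also the method of \cite{NS}. It yields derivatives in the level, but it does not apply to a parameter such as $H$, which changes the shape of the path at every scale. Richard and Talay \cite{RT} estimate the sensitivity of passage times to $H$ near $1/2$, and Bisewski, D\k{e}bicki and Rolski \cite{BDR} compute derivatives of expected suprema at $H=1/2$. For $q\ge2$, even the laws at fixed times have been treated only recently. Loosveldt, Nachit, Nourdin and Tudor \cite{LNNT} prove absolute continuity of the finite-dimensional distributions, Moldavskaya \cite{Mol} obtains Malliavin smoothness for every order, and Loosveldt, Nachit and Nourdin \cite{LNN} study densities for equations driven by such noises. We know of no earlier smoothness result for the supremum or the passage times when $q\ge2$.

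In this paper the surplus solves
\begin{equation}\label{model}
X_t=u+\int_0^t b(X_s,\alpha)\,ds-\sigma Z_t ,
\end{equation}
where $u,\sigma>0$, $H\in(\frac12,1)$, and $\alpha$ ranges over an open subset $\mathsf A$ of a Euclidean space. We use two conditions on the premium rate $b$.
\begin{itemize}
\item[(B)] $b\in C^\infty(\R\times\mathsf A)$. Locally uniformly in $\alpha$, the derivative $\partial_xb$ is bounded and every partial derivative of $b$ has polynomial growth in $x$.
\item[(B$_\infty$)] (B) holds and, locally uniformly in $\alpha$, $b$ lies between two positive constants.
\end{itemize}
Condition (B) allows interest on the surplus. It also covers
\begin{equation}\label{linear}
X_t=u+\sigma\theta t-\sigma Z_t ,
\end{equation}
which for $q=1$ is the model of \cite{NS}. Our object is the ruin probability
\[
\Psi(u,T):=\PP\Big(\inf_{0\le t\le T}X_t<0\Big),\qquad 0<T\le\infty .
\]
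The main result, Theorem \ref{main}, says that \emph{for every order $q$, under} (B), \emph{$\Psi$ is a $C^\infty$ function of $(u,T,\sigma,H,\alpha)$ for finite $T$}. Under (B$_\infty$), the ultimate ruin probability is smooth as well. Each derivative is the expectation of an explicit Malliavin weight.

The proof has three ingredients. First, there are directions in the Wiener space that change the increments of $Z$ only inside a prescribed interval. They give Malliavin weights for $N$ observations of $X$ whose size is polynomial in $N$ and in the \emph{logarithm} of the smallest spacing. Second, the same directions show that at each scale only a few intervals come close to the minimum of $X$. Third, a bisection therefore decides ruin, with error probability $O(2^{-k/2})$, from a number of observations that is polynomial in $k$. Thus $\Psi$ is approximated exponentially well by functions whose derivatives grow only polynomially.

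Several devices come from earlier work. Fractional derivatives are used to construct directions in \cite{LN,NS}. Adaptive searches for a Brownian extremum are analyzed by Calvin, Hefter and Herzwurm \cite{CHH} and by Grill, Valko and Munos \cite{GVM}, and Walter and Wiese \cite{WW} use bisection to simulate fractional passage times. The balance between an approximation error and growing weights is in the spirit of Bally and Caramellino \cite{BC}, and our derivative formula is a multilevel sum as in Giles \cite{Giles}.

Section 2 collects the tools from Malliavin calculus and constructs the local directions. Section 3 builds confidence intervals in the model \eqref{linear} when $q\ge2$, $H$ and $\sigma$ are unknown. The differentiability they require is proved in Section 4, which does not depend on Section 3.

\section{Preliminaries}
\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|_r$ is the norm of $L^r(\Omega)$, where always $r\ge1$, and $\|\cdot\|$ is the norm of $L^2(\R)$.
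\item Intervals are closed unless stated otherwise. For $J=[s,t]$ we write $|J|=t-s$, $Z_J=Z_t-Z_s$ and $\osc_JZ=\max_JZ-\min_JZ$.
\item $C$ and $c$ are positive constants that may change at each occurrence, also in exponents. They may depend on $q$ and $b$, and they are uniform when the parameters stay in a compact set. Further dependence is shown by subscripts.
\item For a parameter $\vartheta$, we put $\partial_a=\partial/\partial\vartheta_a$. For a word $\gamma=a_1\cdots a_m$ we put $\partial^\gamma=\partial_{a_m}\cdots\partial_{a_1}$.
\end{itemize}

\subsection{Malliavin calculus}
\subsubsection{Malliavin calculus with a parameter}
We follow Chapter 1 of Nualart \cite{Nualart}. Let $W$ be an isonormal process on $L^2(\R)$, with multiple integrals $\mathcal I_q$, derivative $D$ and divergence $\delta$. Write $D_VF=\langle DF,V\rangle$. For $V\in\mathbb D^\infty(L^2(\R))$,
\begin{equation}\label{ibp}
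\E[D_VF]=\E[F\delta(V)]\quad(F\in\mathbb D^{1,2}),\qquad
\delta(FV)=F\delta(V)-D_VF\quad(F\in\mathbb D^\infty),
\end{equation}
and $\delta(h)=W(h)$ for deterministic $h$. If $F$ lies in a Wiener chaos of order at most $q$, then
\begin{equation}\label{hyper}
\|F\|_r\le r^{q/2}\|F\|_2,\qquad \|D_hF\|_2\le\sqrt q\,\|h\|\,\|F\|_2 .
\end{equation}
A minimum or maximum of finitely many elements of $\mathbb D^{1,2}$ is in $\mathbb D^{1,2}$, and its derivative is that of an element attaining it.

Let $\cS$ be the space of maps $\vartheta\mapsto F(\vartheta)\in\mathbb D^\infty$ that are infinitely differentiable in every Sobolev norm. We use the same name for $L^2(\R)$-valued maps. The space $\cS$ is stable under products, under $\partial_a$, $D$ and $\delta$, and under composition with smooth functions whose derivatives have polynomial growth. If $F\in\cS$ is positive and each moment of $1/F$ is locally bounded in $\vartheta$, then $1/F\in\cS$, as one sees by approximating with $1/(F+\varepsilon)$.

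\begin{lemma}\label{shift}
Let $G\in\mathbb D^{1,2}$ and $V\in\mathbb D^\infty(L^2(\R))$ satisfy $D_VG\ge1$ a.s. Then, for $x<y$,
\[
\PP(G>x)^{1/r}\le\PP(G>y)^{1/r}+\frac{y-x}{r}\,\|\delta(V)\|_r .
\]
\end{lemma}
\begin{proof}
Let $\phi:\R\to[0,1]$ be smooth and nondecreasing with bounded derivative, and let $f(x)=\E\phi(G-x)$. By \eqref{ibp} and H\"older's inequality,
\[
0\le-f'(x)\le\E[D_V\phi(G-x)]=\E[\phi(G-x)\delta(V)]\le f(x)^{1-1/r}\|\delta(V)\|_r .
\]
Hence $f^{1/r}$ is Lipschitz with constant $\|\delta(V)\|_r/r$. Now let $\phi\uparrow1_{(0,\infty)}$.
\end{proof}

\subsubsection{Malliavin calculus for the Hermite process}
\begin{definition}
Let $q\ge1$ and $H\in(\frac12,1)$. Put $d=(2-2H)/q$, $\beta=(1+d)/2$ and $K_s(y)=(s-y)^{-\beta}1_{\{y<s\}}$. The Hermite process of order $q$ is the continuous version of
\[
Z_t=c_H\,\mathcal I_q\Big(\int_0^tK_s^{\otimes q}\,ds\Big),\qquad
c_H=\Big(\frac{H(2H-1)}{q!\,\mathrm B(1-\beta,d)^q}\Big)^{1/2},
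\]
where $\mathrm B$ is the beta function.
\end{definition}
The process $Z$ is $H$-self-similar, it has stationary increments, and $\E Z_1^2=1$ \cite{Taqqu}. The same $W$ is used for all $H$.

\begin{lemma}\label{regH}
The map $H\mapsto Z_J$ belongs to $\cS$ for every interval $J$, and
\[
\|\partial_H^mZ_J\|_2\le C_m|J|^H\big(1+\big|\log|J|\big|\big)^m,\qquad
\|\osc_JZ\|_r\le Cr^{q/2}|J|^H .
\]
\end{lemma}
\begin{proof}
Let $f_\beta=\int_0^1K_s^{\otimes q}ds$ for complex $\beta$ with $\frac12<\operatorname{Re}\beta<\frac12+\frac1{2q}$. At almost every point of $\R^q$ this function is holomorphic in $\beta$. Since $|f_\beta|\le f_{\operatorname{Re}\beta}$, it is locally bounded in $L^2(\R^q)$. It is therefore holomorphic with values in $L^2(\R^q)$. The kernel of $Z_J$ is $|J|^H$ times the image of $c_Hf_\beta$ under a unitary affine change of variables that does not depend on $H$. All Sobolev norms are equivalent on a fixed chaos, so the first two claims follow. For $r\ge2$, dyadic chaining and \eqref{hyper} give
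\[
\|\osc_JZ\|_r\le C\sum_{j\ge0}2^{j/r}r^{q/2}(2^{-j}|J|)^H\le Cr^{q/2}|J|^H .\qedhere
\]
\end{proof}

We now construct the local directions. Fix a nonzero function $\varphi\ge0$ in $C_c^\infty((0,1))$, and let
\[
h(y)=\frac{\sin\pi\beta}{\pi}\int_{-\infty}^y(y-x)^{\beta-1}\varphi'(x)\,dx .
\]
This function vanishes for $y\le0$ and is bounded. An integration by parts shows that it is $O(y^{\beta-2})$ at infinity. Its derivatives in $H$ have the same properties, up to powers of $\log y$ at infinity, so $H\mapsto h\in L^2(\R)$ is smooth. The identity $\mathrm B(\beta,1-\beta)=\pi/\sin\pi\beta$ gives $\int K_s(y)h(y)\,dy=\varphi(s)$. For $I=[x,x+\ell]$ define
\[
h_I(y)=\ell^{-1/2}h\Big(\frac{y-x}{\ell}\Big),\qquad
\varphi_I(s)=\int K_s(y)h_I(y)\,dy=\ell^{-d/2}\varphi\Big(\frac{s-x}{\ell}\Big).
\]
Then $\|\partial_H^mh_I\|\le C_m$ for all $I$. By Fubini's theorem, for $j\le q$,
\[
D_{h_{I_1}}\cdots D_{h_{I_j}}Z_t=\frac{q!\,c_H}{(q-j)!}\,
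\mathcal I_{q-j}\Big(\int_0^t\varphi_{I_1}(s)\cdots\varphi_{I_j}(s)K_s^{\otimes(q-j)}ds\Big).
\]
Although $h_I$ is not supported in $I$, the function $\varphi_I$ is. Hence, if $I$ and $I'$ have disjoint interiors,
\begin{equation}\label{local}
D_{h_I}Z_{I'}=0,\qquad D_{h_{I'}}D_{h_I}Z_I=0,\qquad
D_{h_I}^qZ_I=q!\,c_H|I|^H\int\varphi^q .
\end{equation}

\begin{lemma}\label{small}
There is $c_0>0$ such that, for any intervals $I_1,\dots,I_L$ with disjoint interiors,
\[
\PP\big(|D_{h_{I_l}}Z_{I_l}|\le c_0|I_l|^H\ \text{for all } l\le L\big)\le2^{-L}.
\]
\end{lemma}
\begin{proof}
For $q=1$ this follows from the last identity in \eqref{local}, so let $q\ge2$. The $h_{I_l}$ are linearly independent because the $\varphi_{I_l}$ are. Let $(h_l^*)$ be the dual basis in their span, let $\zeta_l=W(h_l^*)$, and let $W'$ be the restriction of $W$ to the orthogonal complement. The Gaussian vector $\zeta$ is independent of $W'$, and its inverse covariance is the Gram matrix of the $h_{I_l}$. By Hadamard's inequality, its density is at most $(\|h\|/\sqrt{2\pi})^L$.

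Given $W'$, an element of a Wiener chaos is a polynomial in $\zeta$, on which $D_{h_{I_l}}$ acts as $\partial/\partial\zeta_l$. By \eqref{local}, $|I_l|^{-H}D_{h_{I_l}}Z_{I_l}$ is a polynomial in $\zeta_l$ alone. It has degree $q-1$ and the deterministic leading coefficient $qc_H\int\varphi^q$. Its modulus can be at most $c_0$ only within distance $Cc_0^{1/(q-1)}$ of one of its complex roots. The conditional probability is thus at most $(Cc_0^{1/(q-1)})^L$, and it remains to take $c_0$ small.
\end{proof}

\section{Statistical problems}
In this section $X$ is given by \eqref{linear}. As in \cite{NS}, the normalized drift $\theta>0$ is known. The order $q\ge2$, the index $H$ and the volatility $\sigma$ are unknown. We observe a past path at the times $i/n$, $0\le i\le n$, where $n$ is a multiple of $8$. An estimator may be given any admissible value when its formula is undefined or leaves the parameter range.

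\subsection{Estimation of $q$, $H$ and $\sigma$}
Put $\iota(x)=2/((1-x)(2-x))$ and
\[
v=\frac{q\,\iota((q-1)d)\sqrt{2\iota(2d)}}{\iota(qd)},\qquad \kappa=\frac{(2^d-1)v}{2\log2}.
\]
Chronopoulou, Tudor and Viens \cite{CTV} proved that, for $q\ge2$,
\begin{equation}\label{ctv}
n^d\Big(n^{2H-1}\sum_{i=1}^n(Z_{i/n}-Z_{(i-1)/n})^2-1\Big)\longrightarrow vR\quad\text{in }L^2(\Omega).
\end{equation}
Here $R$ has the law of a standard Rosenblatt process of Hurst index $1-d$ at time $1$. This law is continuous, as is that of every nonzero element of the second chaos.

Let $Q_n=\sum_{i=1}^n(X_{i/n}-X_{(i-1)/n})^2$ and
\[
\widehat H_n=\frac12+\frac12\log_2\frac{Q_{n/2}}{Q_n},\qquad
\widehat\sigma_n^2=n^{2\widehat H_n-1}Q_n,\qquad
\widetilde d_n=\log_2\frac{\widehat H_{n/4}-\widehat H_{n/2}}{\widehat H_{n/2}-\widehat H_n}.
\]
Let $\widehat q_n$ be the integer nearest to $(2-2\widehat H_n)/\widetilde d_n$.

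\begin{theorem}\label{est}
For $q\ge2$ we have $\PP(\widehat q_n=q)\to1$ and, in probability,
\[
n^d(\widehat H_n-H)\to\kappa R,\qquad \frac{n^d}{\log n}(\widehat\sigma_n-\sigma)\to\sigma\kappa R .
\]
\end{theorem}
\begin{proof}
The drift adds $\sigma^2(\theta^2-2\theta Z_1)/n$ to $Q_n$. Its relative size is $O_\PP(n^{2H-2})$, and $n^{2H-2}=n^{-qd}=o(n^{-d})$. Hence \eqref{ctv} gives
\[
\log Q_n=2\log\sigma+(1-2H)\log n+vn^{-d}(R+o_\PP(1)).
\]
The same $R$ appears for $n/2$, $n/4$ and $n/8$. This proves the limit for $\widehat H_n$. The limit for $\widehat\sigma_n$ follows from $\log(\widehat\sigma_n/\sigma)=(\widehat H_n-H)\log n+O_\PP(n^{-d})$. Finally, $R\ne0$ a.s., so the ratio in $\widetilde d_n$ tends to $2^d$ in probability.
\end{proof}

\subsection{Inference for $\Psi(u,T)$}
Fix $u>0$ and $T\in(0,\infty]$. Let $z_\lambda$ be the $\lambda$-quantile of $R$, and put
\[
s_n=\sigma\,\partial_\sigma\Psi(u,T)\,\kappa\,n^{-d}\log n ,
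\]
where the derivative is taken with $\theta$ fixed. A hat on $\Psi$, $s_n$ or $z_\lambda$ means that $(q,H,\sigma)$ is replaced by $(\widehat q_n,\widehat H_n,\widehat\sigma_n)$ everywhere, also in $d=(2-2H)/q$.

\begin{theorem}\label{ci}
In the model \eqref{linear} with $q\ge2$ and known $\theta>0$, we have $(\widehat\Psi-\Psi)/\widehat s_n\to R$ in probability. For $\lambda\in(0,1)$,
\[
\PP\Big(\widehat\Psi-\widehat s_n\widehat z_{1-\lambda/2}\le\Psi(u,T)\le\widehat\Psi-\widehat s_n\widehat z_{\lambda/2}\Big)\longrightarrow1-\lambda .
\]
\end{theorem}
\begin{proof}
We may work on $\{\widehat q_n=q\}$. By Theorem \ref{main} and Corollary \ref{dens} below, $\Psi$ is $C^1$ in $(\sigma,H)$ and $\partial_\sigma\Psi=u\sigma^{-2}p(u/\sigma)>0$. Theorem \ref{est} and Taylor's formula give $\widehat\Psi-\Psi=s_n(R+o_\PP(1))$. Since $(\widehat H_n-H)\log n\to0$, we also have $\widehat s_n/s_n\to1$ in probability.

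Let $F$ be the distribution function of $R$. By Lemma \ref{regH} and P\'olya's theorem, $F$ depends continuously on $d$ in the supremum norm. Hence $F(\widehat z_\lambda)\to\lambda$ in probability. As $F(R)$ is uniformly distributed, the coverage statement follows.
\end{proof}

The coverage is asymptotically exact for each fixed parameter value. We make no claim of efficiency; Theorem \ref{main} justifies the delta method for other estimators of $(\sigma,H)$ as well. The derivative in $s_n$ is written as an expectation in Proposition \ref{formula}.

\section{Differentiability of $\Psi$}
\begin{theorem}\label{main}
Let $q\ge1$ and let $X$ solve \eqref{model}.
\begin{itemize}
\item[(1)] Under {\rm(B)}, $\Psi(u,T)$ is a $C^\infty$ function of $(u,T,\sigma,H,\alpha)\in(0,\infty)^3\times(\frac12,1)\times\mathsf A$.
\item[(2)] Under {\rm(B$_\infty$)}, $\Psi(u,\infty)$ is a $C^\infty$ function of $(u,\sigma,H,\alpha)\in(0,\infty)^2\times(\frac12,1)\times\mathsf A$.
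\end{itemize}
\end{theorem}

\begin{corollary}\label{dens}
Under {\rm(B)}, the possibly defective law of the ruin time has a $C^\infty$ density on $(0,\infty)$. Further, let $M=\sup_{0\le t\le T}(Z_t-\theta t)$, where either $T<\infty$ and $\theta\in\R$, or $T=\infty$ and $\theta>0$. On $(0,\infty)$ the law of $M$ has a density $p(x)$ that is $C^\infty$ in $(x,\theta,H)$. If $\theta>0$, then $p(x)>0$ for all $x>0$.
\end{corollary}

We first normalize the model. By self-similarity, $(X_{Tt}/u)_{t\ge0}$ has the law of a solution of \eqref{model} with initial value $1$, premium rate $Tb(ux,\alpha)/u$ and volatility $\sigma T^H/u$. For the infinite horizon we only divide by $u$. Conditions (B) and (B$_\infty$) are preserved when $u$ and $T$ are included in $\alpha$. So from now on
\[
X_0=1,\qquad \vartheta=(\sigma,H,\alpha),\qquad \Psi(\vartheta)=\PP(\mathsf R),\qquad \mathsf R=\Big\{\inf_{t\in\mathbb T}X_t<0\Big\},
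\]
where $\mathbb T=[0,1]$ under (B), or $\mathbb T=[0,\infty)$ under (B$_\infty$). All times below lie in $\mathbb T$, and $\vartheta$ ranges over a fixed compact cube $\mathcal K$ in the parameter domain. We drop $\alpha$ from the notation and write $b'=\partial_xb$.

Lemma \ref{regH}, together with Gronwall's inequality when $\mathbb T=[0,1]$, gives
\begin{equation}\label{Xbound}
\|X_t\|_r\le Cr^{q/2}(1+t),\qquad \|\osc_JX\|_r\le Cr^{q/2}|J|^H\quad(|J|\le1).
\end{equation}
Also, $t\mapsto X_t$ is continuous with values in $\cS$, and its derivatives are obtained by differentiating \eqref{model}. To see this, replace $Z$ by a piecewise linear interpolation, for which the finite-dimensional chain rule applies. Each derivative $D^j\partial^\gamma X$ then solves a linear equation with the bounded coefficient $b'(X)$. Its free term involves only derivatives of $Z$ and derivatives of $X$ of lower order. By induction on the order, Lemma \ref{regH} and Gronwall's inequality allow passage to the limit in every $L^r$, locally uniformly in $(t,\vartheta)$.

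For $s\le t$ and a process $g$, let
\[
\Phi(s,t)=\exp\int_s^tb'(X_v)\,dv,\qquad
\mathcal L_{s,t}g=g_t+\int_s^t\Phi(v,t)b'(X_v)g_v\,dv .
\]
Note that $c\le\Phi(s,t)\le C$ when $t-s\le2$. Define
\begin{equation}\label{rho}
\begin{aligned}
\rho_a(s,t)&=\mathcal L_{s,t}\Big[\int_s^{\cdot}(\partial_ab)(X_v)\,dv-\partial_a\big(\sigma(Z_\cdot-Z_s)\big)\Big],\\
\rho_I(s,t)&=\mathcal L_{s,t}\big[-\sigma D_{h_I}(Z_\cdot-Z_s)\big],
\end{aligned}
\end{equation}
where $\partial_ab$ is the derivative with $x$ fixed. We also write $\rho_a(J)$ and $\rho_I(J)$ when $J=[s,t]$. Variation of constants gives
\begin{equation}\label{voc}
\partial_aX_t=\Phi(s,t)\partial_aX_s+\rho_a(s,t),\qquad
D_{h_I}X_t=\Phi(s,t)D_{h_I}X_s+\rho_I(s,t).
\end{equation}
By \eqref{local}, $\rho_I(J)=0$ if $I$ and $J$ have disjoint interiors. Therefore, for $I\subset J=[s,t]$,
\begin{equation}\label{DX}
D_{h_I}X_v=
\begin{cases}
0,&v\le s,\\
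\rho_I(s,v),&s\le v\le t,\\
\Phi(t,v)\rho_I(J),&v\ge t .
\end{cases}
\end{equation}

Let $\mathcal D_j(J)$ be the partition of $J$ into $2^j$ equal intervals, and let $\mathcal D(J)=\bigcup_{j\ge0}\mathcal D_j(J)$. Give $I\in\mathcal D_j(J)$ the weight $w_I=4^{-j}$, so that the weights add up to $2$. Put
\[
\Gamma_J=\sum_{I\in\mathcal D(J)}w_I\rho_I(J)^2,\qquad
V_J=\frac1{\Gamma_J}\sum_{I\in\mathcal D(J)}w_I\rho_I(J)h_I .
\]
Both series converge in $\cS$, because $\rho_I(J)=D_{h_I}X_t$ and $\|\partial_H^mh_I\|\le C_m$.

\begin{lemma}\label{field}
Let $J=[s,t]$ with $0<|J|\le1$.
\begin{itemize}
\item[(1)] $\big\||J|^{2H}/\Gamma_J\big\|_r\le Cr^{C}$. In particular $V_J\in\cS$.
\item[(2)] $D_{V_J}X_v=0$ for $v\le s$, and $D_{V_J}X_v=\Phi(t,v)$ for $v\ge t$.
\item[(3)] $\|\delta(\Phi(x,t)V_J)\|_r\le C(r(1+t))^C|J|^{-H}$ for every time $x\in[t-2,t]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $I=[s',t']\in\mathcal D_j(J)$. By \eqref{DX}, $\rho_I(J)=\Phi(t',t)\rho_I(I)$. By \eqref{rho} and \eqref{hyper},
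\[
\|\rho_I(I)+\sigma D_{h_I}Z_I\|_r\le C\int_I\|D_{h_I}(Z_v-Z_{s'})\|_r\,dv\le Cr^{q/2}2^{-j}|I|^H .
\]
Apply Markov's inequality with $r=2^{j/q}$. The probability that this difference exceeds $\sigma c_0|I|^H/2$ in modulus for some $I\in\mathcal D_j(J)$ is at most $2^j(C2^{-j/2})^{2^{j/q}}$. Outside this event and the event of Lemma \ref{small}, some $I\in\mathcal D_j(J)$ has $|\rho_I(J)|\ge c|I|^H$. Hence
\[
\PP\big(\Gamma_J<c\,16^{-j}|J|^{2H}\big)\le C\,2^{-2^{j/q}}\qquad(j\ge0),
\]
which proves (1). Part (2) follows from \eqref{DX}.

For (3), let $I,I'\in\mathcal D(J)$ and write $\Lambda$ for any bound of the form $C(r(1+t))^C$. By \eqref{rho} and \eqref{hyper}, $\|\rho_I(s,v)\|_r\le\Lambda|J|^H$ for $v\in J$. Then \eqref{DX} and \eqref{Xbound} give $\|D_{h_I}b'(X_v)\|_r\le\Lambda$ for $v\le t$. It follows that $\|D_{h_I}\Phi(x,t)\|_r\le\Lambda$ and $\|D_{h_I}\rho_{I'}(J)\|_r\le\Lambda|J|^H$. By (1) and H\"older's inequality, $F_I=\Phi(x,t)\rho_I(J)/\Gamma_J$ and $D_{h_I}F_I$ have $L^r$ norms at most $\Lambda|J|^{-H}$. Finally,
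\[
\delta(\Phi(x,t)V_J)=\sum_{I\in\mathcal D(J)}w_I\big(F_IW(h_I)-D_{h_I}F_I\big).\qedhere
\]
\end{proof}

Next we differentiate the law of finitely many observations. Let $k\ge2$, and let $A=\{0=t_0<\dots<t_N\}$ be a set of times whose \emph{gaps} $J_i=[t_{i-1},t_i]$ have lengths in $[2^{-k},1]$. Put $X_A=(X_t)_{t\in A}$ and define
\begin{equation}\label{weights}
V^a=\sum_{i=1}^N\rho_a(J_i)V_{J_i},\qquad
\Pi^A_\emptyset=1,\qquad
\Pi^A_{\gamma a}=\partial_a\Pi^A_\gamma+\delta(\Pi^A_\gamma V^a).
\end{equation}
The point of the next proposition is that its bound involves $k$ and not $2^k$.

\begin{proposition}\label{fixed}
For every bounded Borel function $f$, the map $\vartheta\mapsto\E f(X_A)$ is smooth, and
\[
\partial^\gamma\E f(X_A)=\E[f(X_A)\Pi^A_\gamma],\qquad
\|\Pi^A_\gamma\|_r\le C_\gamma(rkN)^{C_\gamma}.
\]
\end{proposition}
\begin{proof}
\emph{The formula.} By Lemma \ref{field}(2) and \eqref{voc},
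\[
D_{V^a}X_{t_j}=\sum_{i\le j}\Phi(t_i,t_j)\rho_a(J_i)=\partial_aX_{t_j}.
\]
So the derivation $\cT_a=\partial_a-D_{V^a}$ of $\cS$ annihilates $X_A$. For $f\in C_b^\infty$ and $F\in\cS$, \eqref{ibp} now gives
\[
\partial_a\E[f(X_A)F]=\E\big[f(X_A)\big(\cT_aF+F\delta(V^a)\big)\big].
\]
This proves the formula for $f\in C_b^\infty$, since \eqref{weights} can be written as
\begin{equation}\label{rec}
\Pi^A_{\gamma a}=\cT_a\Pi^A_\gamma+\Pi^A_\gamma\,\delta(V^a).
\end{equation}
The remainder in Taylor's formula for $\E[f(X_A)\Pi_\gamma^A]$ is thus bounded uniformly over all $f\in C_b^\infty$ with $|f|\le1$. Hence the law of $X_A$ is a smooth function of $\vartheta$ in total variation, and the formula extends to bounded Borel $f$.

\emph{The bound.} We consider families in $\cS$ indexed by $k$, $A$, and possibly by further times and intervals. Call a family $F$ \emph{$m$-moderate} if
\[
\|\cT_{a_1}\cdots\cT_{a_j}F\|_r\le C(rkN)^C\qquad(0\le j\le m,\ r\ge1),
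\]
with $C$ independent of the indices. By the chain rule and the inequalities of H\"older and Minkowski, the following operations preserve this property:
\begin{itemize}
\item products of a fixed number of factors;
\item sums and integrals against a deterministic measure that does not depend on $\vartheta$ and has mass at most $CN$;
\item composition with a partial derivative of $b$, and exponentials of bounded variables;
\item passage from $F$ to $1/F$, provided that $1/F$ is $0$-moderate.
\end{itemize}
Call a family $P$ \emph{elementary} if it lies in a chaos of order at most $q$ and $\|\partial^\gamma P\|_2\le C_\gamma k^{C_\gamma}$ for all $\gamma$. If $P$ is elementary, then so are $\partial_aP$ and, by \eqref{hyper}, $D_{h_I}P$. Let $J=[s,t]$ be a gap, $v\in J$ and $I\in\mathcal D(J)$. Since $|J|\ge2^{-k}$, Lemma \ref{regH} shows that the following families are elementary:
\[
|J|^H,\quad |J|^{1-H},\quad W(h_I),\quad
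|J|^{-H}\partial_a\big(\sigma(Z_v-Z_s)\big),\quad |J|^{-H}\sigma D_{h_I}(Z_v-Z_s).
\]

We prove by induction on $m$ that \emph{every elementary family, and the family $(X_v)_{v\le t_N}$, is $m$-moderate}. For $m=0$ this follows from \eqref{hyper} and \eqref{Xbound}, because $t_N\le N$. Suppose that it holds for $m$. By \eqref{rho} and Lemma \ref{field}(1), the families
\[
|J|^{-H}\rho_a(s,v),\qquad |J|^{-H}\rho_I(s,v),\qquad |J|^{2H}/\Gamma_J
\]
are $m$-moderate. The powers of $|J|$ cancel in $F_I^a=\rho_a(J)\rho_I(J)/\Gamma_J$, so this family is $m$-moderate too. We have
\[
V^a=\sum_{J}\sum_{I\in\mathcal D(J)}w_IF_I^ah_I ,
\]
where $J$ runs over the gaps and the weights add up to $2N$. For elementary $P$, it follows that
\[
\cT_aP=\partial_aP-\sum_J\sum_{I\in\mathcal D(J)}w_IF_I^aD_{h_I}P
\]
is $m$-moderate. For $v$ in the gap $J=[s,t]$, we use \eqref{voc}, the identity $\cT_aX_s=0$, and the fact that $\rho_I(s,v)=0$ for $I$ in any other gap. This gives
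\[
\cT_aX_v=\rho_a(s,v)-\sum_{I\in\mathcal D(J)}w_IF_I^a\rho_I(s,v),
\]
which is also $m$-moderate. The induction is complete.

The variable $F_I^a$ is built by the listed operations from elementary variables and from $X_v$, $v\in J$. The operator $D_{h_I}$ maps the former to elementary variables and the latter to $\rho_I(s,v)$. By the chain rule, $D_{h_I}F_I^a$ is $m$-moderate for every $m$. Hence so is
\[
\delta(V^a)=\sum_J\sum_{I\in\mathcal D(J)}w_I\big(F_I^aW(h_I)-D_{h_I}F_I^a\big),
\]
and, by \eqref{rec}, so is each $\Pi_\gamma^A$.
\end{proof}

Because the bound is polynomial in $r$, it survives an adaptive choice of the times. Let $T_k=1$ if $\mathbb T=[0,1]$. Otherwise let $T_k=\lceil k^{q/(1-\bar H)}\rceil$, where $\bar H$ is the largest value of $H$ on $\mathcal K$. Put $\mathbb G_k=2^{-k}\mathbb Z\cap[0,T_k]$.

\begin{definition}
A \emph{search of order $k$} is a deterministic measurable rule, not depending on $\vartheta$, of the following kind. It reads $X$ at the integers in $[0,T_k]$, and then at further points of $\mathbb G_k$. Each new point, the decision to stop, and the final output $\chi\in[-1,1]$ are functions of the values read so far. We denote by $\cA$ the random set of times read.
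\end{definition}

\begin{proposition}\label{adaptive}
Suppose that a search of order $k$ never reads more than $k^{C_0}$ points. Then $\E\chi$ is smooth in $\vartheta$, and
\[
\partial^\gamma\E\chi=\E[\chi\,\Pi_\gamma^{\cA}],\qquad \|\Pi^{\cA}_\gamma\|_r\le C_\gamma(rk)^{C_\gamma},
\]
where $\Pi_\gamma^{\cA}=\sum_A1_{\{\cA=A\}}\Pi_\gamma^A$. The constants depend on the search only through $C_0$.
\end{proposition}
\begin{proof}
For fixed $A$, running the rule on the values $X_A$ tells us whether $\cA=A$ and, if so, what $\chi$ is. Thus $\chi1_{\{\cA=A\}}=f_A(X_A)$ for a bounded Borel function $f_A$ that does not depend on $\vartheta$. Summing Proposition \ref{fixed} over $A$ gives the formula. The number of possible sets $A$ is at most $|\mathbb G_k|^{k^{C_0}}\le2^L$, with $L\le Ck^C$. Therefore
\[
\|\Pi_\gamma^{\cA}\|_r\le\Big(\sum_A\|\Pi_\gamma^A\|_{r+L}^{r+L}\Big)^{1/(r+L)}
\le2\max_A\|\Pi_\gamma^A\|_{r+L}\le C_\gamma(rk)^{C_\gamma}.\qedhere
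\]
\end{proof}

It remains to decide ruin by a short search. For a set $S$ of times, write $\mu(S)=\min\{X_t:t\in S\cap\mathbb G_k\}$. The next lemma says that near-minima are scarce. The idea is that any chosen near-minima can be pushed below the rest of the path at little cost, whereas a single path has few such sets of lowest valleys.

\begin{lemma}\label{sparse}
There is a constant $C_1$ with the following property. Let $k$ be large, $0\le j\le k$, and $\eta_j=k^{-C_1}2^{-jH}$. Let $U\subset[0,T_k]$ be a unit interval with integer endpoints, and let
\[
\nu_j(U)=\#\{B\in\mathcal D_j(U):\mu(B)<\mu(U)+\eta_j\}.
\]
Then $\PP(\nu_j(U)>200k)\le4^{1-k}$.
\end{lemma}
\begin{proof}
Let $B_1,\dots,B_n$, $n=2^j$, be the blocks of $\mathcal D_j(U)$ in their natural order. Call a set $\mathbf i\subset\{2,\dots,n-1\}$ \emph{admissible} if it has $k$ elements, any two of which differ by at least $3$. There are at most $n^k\le2^{k^2}$ such sets. For admissible $\mathbf i$, the triples $B_{i-1}\cup B_i\cup B_{i+1}$, $i\in\mathbf i$, have disjoint interiors. Let $O_{\mathbf i}$ be $U$ with these interiors removed, and put
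\[
G_{\mathbf i}=\mu(O_{\mathbf i})-\max_{i\in\mathbf i}\mu(B_i).
\]
If all the blocks $B_i$, $i\in\mathbf i$, are counted in $\nu_j(U)$, then $G_{\mathbf i}>-\eta_j$.

\emph{Step 1: lowering the chosen blocks.} For $B_i=[x,y]$ and $B_{i+1}=[y,z]$, let
\[
V^{(i)}=V_{B_{i-1}}-\Phi(x,z)V_{B_{i+1}} .
\]
By Lemma \ref{field}(2), $D_{V^{(i)}}X_v=\Phi(x,v)\ge c$ for $v\in B_i$, and $D_{V^{(i)}}X_v=0$ outside the interior of the triple. So $V=-c^{-1}\sum_{i\in\mathbf i}V^{(i)}$ satisfies $D_VG_{\mathbf i}\ge1$.

Take $r=k^2$. Lemma \ref{field}(3) gives $\|\delta(V)\|_r\le Ck^C2^{jH}$. We choose $C_1$ so that $\epsilon=\eta_j\|\delta(V)\|_r/r$ satisfies $(r+1)\epsilon\le\frac12$. For $\xi\ge0$ we have $(\xi+\epsilon)^r\le e\,\xi^r+((r+1)\epsilon)^r$, as one sees by separating the cases $\xi\ge r\epsilon$ and $\xi<r\epsilon$. Lemma \ref{shift} therefore yields
\begin{equation}\label{compare}
\PP(G_{\mathbf i}>-\eta_j)\le e\,\PP(G_{\mathbf i}>0)+2^{-k^2}.
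\end{equation}

\emph{Step 2: for each path, at most $16^k$ admissible sets have $G_{\mathbf i}>0$.} The level $\ell=\max_{i\in\mathbf i}\mu(B_i)$ takes at most $n\le2^k$ values. Fix one such level, and one set $\mathbf i$ with this level and $G_{\mathbf i}>0$. Every grid point of $U$ at which $X\le\ell$ lies in the interior of a triple of $\mathbf i$. If $\mathbf i'$ has the same level, each of its blocks contains such a point, and is therefore one of the $3k$ blocks in the triples of $\mathbf i$. This leaves at most $2^{3k}$ choices for $\mathbf i'$.

\emph{Step 3: conclusion.} By \eqref{compare} and Step 2, the expected number of admissible sets with $G_{\mathbf i}>-\eta_j$ is at most $e\,16^k+1\le4\cdot16^k$. If $\nu_j(U)>200k$, then at least $64k$ of the counted blocks have indices in $\{2,\dots,n-1\}$ and in one residue class modulo $3$. They produce at least $\binom{64k}{k}\ge64^k$ such sets. Markov's inequality finishes the proof.
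\end{proof}

We now define the search. Let $g$ be the least integer with $2^{g/2}\ge8k^{q+C_1}$, so that $2^g\le Ck^C$. Fix a tuning constant $H'$ and put $\varepsilon_j=2k^q2^{-jH'}$. On each unit interval $U$ as above, start with $\mathcal C_0=\{U\}$ and proceed as follows for $j=0,\dots,k$.
\begin{itemize}
\item[(i)] Read $X$ at the endpoints of the intervals in $\mathcal C_j$, and let $m_j$ be the least of these values.
\item[(ii)] If $j<k$, select the intervals in $\mathcal C_j$ having an endpoint at which $X\le m_j+\varepsilon_j$. If there are more than $200k2^g$ of them, keep only the leftmost $200k2^g$. Their halves form $\mathcal C_{j+1}$.
\end{itemize}
The output $\chi_k^{H'}$ is $1$ if a negative value has been read, and $0$ otherwise. This is a search of order $k$. It reads at most $k^{C_0}$ points, with $C_0$ independent of $H'$, and $\chi_k^{H'}\le1_{\mathsf R}$.

\begin{proposition}\label{bisect}
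For all large $k$ and all $\vartheta\in\mathcal K$ with $|H-H'|\le1/k$,
\[
\PP(\chi_k^{H'}\ne1_{\mathsf R})\le C2^{-k/2}.
\]
\end{proposition}
\begin{proof}
For $j\le k$ we have $k^q2^{-jH}\le\varepsilon_j\le4k^q2^{-jH}$. Since $H>\frac12$, it follows that $2\varepsilon_j<\eta_{j-g}$ for $g\le j\le k$. Let $\Omega_k$ be the event that, for all $U$ and all $j\le k$,
\[
\nu_j(U)\le200k\qquad\text{and}\qquad\osc_BX\le k^q2^{-jH}\ \text{ for every }B\in\mathcal D_j(U).
\]
By \eqref{Xbound} and Markov's inequality with $r=k$, each oscillation bound fails with probability at most $(Ck^{-q/2})^k\le8^{-k}$. With Lemma \ref{sparse}, this gives $\PP(\Omega_k^c)\le C2^{-k}$.

\emph{On $\Omega_k$ the search finds the grid minimum.} Let $t^*$ be a grid point at which $\mu(U)$ is attained. Suppose that some $B\in\mathcal C_j$ contains $t^*$, as is the case for $j=0$, and let $j<k$. The values at the endpoints of $B$ are at most $\mu(U)+\varepsilon_j$. Hence $\mu(U)\le m_j\le\mu(U)+\varepsilon_j$, and $B$ is selected. Every selected interval contains a grid point at which $X\le\mu(U)+2\varepsilon_j$. If $j\ge g$, its ancestor in $\mathcal D_{j-g}(U)$ is thus counted in $\nu_{j-g}(U)$. So at most $200k2^g$ intervals are selected, which is also clear for $j<g$, and none is discarded. Hence some interval of $\mathcal C_{j+1}$ contains $t^*$. By induction, $t^*$ is an endpoint of an interval of $\mathcal C_k$, and it is read.

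\emph{Ruin between grid points.} Suppose that $\Omega_k$ holds, that ruin occurs in $[0,T_k]$, and that $\chi_k^{H'}=0$. Then $0\le\mu([0,T_k])\le\varepsilon_k$. On $[0,2^{-g}]$ we have $X\ge1-k^q2^{-gH}\ge\frac78>\varepsilon_k$. Therefore $0\le\mu(S)\le\varepsilon_k$ for one of the intervals
\[
S=[2^{-g},1],\ [1,2],\ \dots,\ [T_k-1,T_k].
\]
Let $J=[0,2^{-g}]$ in the first case, and let $J$ be the preceding unit interval in the other cases. By Lemma \ref{field}, $D_{V_J}\mu(S)\ge c$ and $\|\delta(V_J)\|_1\le Ck^C$. Lemma \ref{shift} with $r=1$ shows that $\mu(S)$ has a density bounded by $Ck^C$. The event in question thus has probability at most $Ck^C2^{-kH}\le C2^{-k/2}$.

\emph{Late ruin.} This occurs only when $\mathbb T=[0,\infty)$. By (B$_\infty$), $X_t<0$ implies $Z_t>ct$. We apply Lemma \ref{regH} and Markov's inequality with $r=k$ to the intervals $[0,2^{i+1}T_k]$. Since $T_k^{H-1}\le k^{-q}$, we obtain
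\[
\PP(X_t<0\text{ for some }t\ge T_k)\le\sum_{i\ge0}\big(Ck^{q/2}(2^iT_k)^{H-1}\big)^k\le C2^{-k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $\omega\ge0$ in $C_c^\infty((-1,1))$ with $\sum_{i\in\mathbb Z}\omega(x-i)=1$, and define
\[
\Psi_k(\vartheta)=\sum_{i\in\mathbb Z}\omega(kH-i)\,\E\chi_k^{i/k}.
\]
At each point at most two terms are nonzero, and they satisfy $|H-i/k|\le1/k$. By Propositions \ref{bisect} and \ref{adaptive}, for every $m$,
\[
\|\Psi_k-\Psi\|_{L^\infty(\mathcal K)}\le C2^{-k/2},\qquad \|\Psi_k\|_{C^m(\mathcal K)}\le C_mk^{C_m},
\]
where the first bound holds at every point of $\mathcal K$. On a cube $Q$ of side $\ell$, the Landau--Kolmogorov interpolation inequality reads
\begin{equation}\label{LK}
\|f\|_{C^m(Q)}\le C_m(1+\ell^{-m})\|f\|_{C^0(Q)}^{1/2}\|f\|_{C^{2m}(Q)}^{1/2}.
\end{equation}
With $Q=\mathcal K$, it gives $\|\Psi_{k+1}-\Psi_k\|_{C^m(\mathcal K)}\le C_mk^{C_m}2^{-k/4}$. This is summable, so $\Psi_k$ converges to $\Psi$ in $C^m(\mathcal K)$ for every $m$. Since $\mathcal K$ was arbitrary, both parts of the theorem follow.
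\end{proof}

The construction also provides a formula for the derivatives in the normalized model. Fix a parameter $\vartheta_0$ in the interior of $\mathcal K$, with Hurst index $H_0$. For $k\ge k_0$, with $k_0$ large, let $\chi_k=\chi_k^{H_0}$ and let $\cA_k$ be the set of times read by this search. Put $\chi_{k_0-1}=0$ and $\cA_{k_0-1}=\emptyset$.

\begin{proposition}\label{formula}
For every word $\gamma$,
\[
\partial^\gamma\Psi(\vartheta_0)=\E\Big[1_{\mathsf R}\sum_{k\ge k_0}(\chi_k-\chi_{k-1})\,\Pi_\gamma^{\cA_k\cup\cA_{k-1}}\Big],
\]
with the weights of \eqref{weights}. The sum has a.s.\ finitely many nonzero terms, and it has moments of all orders.
\end{proposition}
\begin{proof}
Apply \eqref{LK} to $\E\chi_k-\Psi$ on the cube of side $1/k$ centered at $\vartheta_0$. Theorem \ref{main} and Propositions \ref{adaptive} and \ref{bisect} show that $\partial^\gamma\E\chi_k\to\partial^\gamma\Psi$ at $\vartheta_0$. Running two consecutive searches is again a search of order $k$, so
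\[
\partial^\gamma\E[\chi_k-\chi_{k-1}]=\E\big[(\chi_k-\chi_{k-1})\Pi_\gamma^{\cA_k\cup\cA_{k-1}}\big].
\]
By the Cauchy--Schwarz inequality, the variable on the right has $L^r$ norm at most $C_\gamma(rk)^{C_\gamma}2^{-k/(4r)}$ at $\vartheta_0$. We may therefore sum over $k$. All terms vanish outside $\mathsf R$, and $\chi_k=1_{\mathsf R}$ for all large $k$ a.s., by the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dens}]
The ruin time $\tau=\inf\{t:X_t<0\}$ satisfies $\PP(\tau<T)=\Psi(u,T)$. Also, $\PP(M>x)=\Psi(x,T)$ when $b\equiv\theta$ and $\sigma=1$. The smoothness statements thus follow from Theorem \ref{main}.

Let $\theta>0$ and $x>0$. By Lemma \ref{regH} and the Borel--Cantelli lemma, $Z_t/t\to0$ a.s., so $Z_t-\theta t$ attains its maximum over $[0,\infty)$. For a rational $s\ge0$ close enough to a maximizer, $\sup_{t\ge0}(Z_{s+t}-Z_s-\theta t)<x$. This event therefore has positive probability for some fixed $s$. By stationarity of the increments, $\PP(M<x)>0$.

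Let $I=[0,T\wedge1]$. Shifting $W$ by $yh_I$ turns $M$ into
\[
M^y=\sup_{0\le t\le T}\Big(Z_t-\theta t+\sum_{j=1}^q\frac{y^j}{j!}D_{h_I}^jZ_t\Big).
\]
The processes $D_{h_I}^jZ$, $j\ge1$, have continuous versions by \eqref{hyper} and Kolmogorov's criterion, and they are constant after $I$. Hence $y\mapsto M^y$ is locally Lipschitz. By \eqref{local}, $M^y\to\infty$ as $y\to+\infty$. We average the Cameron--Martin formula over $y$ against the standard normal density $\phi$ and obtain
\[
\frac{\PP(|M-x|\le\varepsilon)}{2\varepsilon}
=\E\Big[\frac1{2\varepsilon}\int_\R1_{\{|M^y-x|\le\varepsilon\}}\,e^{-yW(h_I)-y^2\|h\|^2/2}\,\phi(y)\,dy\Big].
\]
On $\{M<x\}$ the locally Lipschitz function $M^y$ takes the value $x$. On this event, the expression in brackets therefore has a positive lower limit as $\varepsilon\downarrow0$. Fatou's lemma gives $p(x)>0$.
\end{proof}

\begin{thebibliography}{99}
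\bibitem{BC} Bally, V. and Caramellino, L. (2017). Convergence and regularity of probability laws by using an interpolation method. \textit{Ann. Probab.} \textbf{45}, 1110--1159.
\bibitem{BDR} Bisewski, K., D\k{e}bicki, K. and Rolski, T. (2021). Derivatives of sup-functionals of fractional Brownian motion evaluated at $H=1/2$. arXiv:2110.08788.
\bibitem{CHH} Calvin, J. M., Hefter, M. and Herzwurm, A. (2017). Adaptive approximation of the minimum of Brownian motion. \textit{J. Complexity} \textbf{39}, 17--37.
\bibitem{CTV} Chronopoulou, A., Tudor, C. A. and Viens, F. G. (2011). Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. \textit{Commun. Stoch. Anal.} \textbf{5}, 161--185.
\bibitem{DM} Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{50}, 27--52.
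\bibitem{FN} Florit, C. and Nualart, D. (1995). A local criterion for smoothness of densities and application to the supremum of the Brownian sheet. \textit{Statist. Probab. Lett.} \textbf{22}, 25--31.
\bibitem{Giles} Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \textit{Oper. Res.} \textbf{56}, 607--617.
\bibitem{GK} Gobet, E. and Kohatsu-Higa, A. (2003). Computation of Greeks for barrier and look-back options using Malliavin calculus. \textit{Electron. Comm. Probab.} \textbf{8}, 51--62.
\bibitem{GVM} Grill, J.-B., Valko, M. and Munos, R. (2019). Optimistic optimization of a Brownian. arXiv:1901.04884.
\bibitem{LN} Lanjri Zadi, N. and Nualart, D. (2003). Smoothness of the law of the supremum of the fractional Brownian motion. \textit{Electron. Comm. Probab.} \textbf{8}, 102--111.
\bibitem{LNN} Loosveldt, L., Nachit, Y. and Nourdin, I. (2026). Malliavin calculus and densities for chaos-driven stochastic differential equations. arXiv:2604.24189.
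\bibitem{LNNT} Loosveldt, L., Nachit, Y., Nourdin, I. and Tudor, C. A. (2025). Absolute continuity of finite-dimensional distributions of Hermite processes via Malliavin calculus. Preprint.
\bibitem{Lundberg} Lundberg, F. (1903). \textit{Approximerad framst\"allning av sannolikhetsfunktionen. \AA terf\"ors\"akring av kollektivrisker.} Almqvist \& Wiksell, Uppsala.
\bibitem{Michna} Michna, Z. (1998). Self-similar processes in collective risk theory. \textit{J. Appl. Math. Stochastic Anal.} \textbf{11}, 429--448.
\bibitem{Mol} Moldavskaya, E. (2026). Malliavin smoothness of Hermite processes of arbitrary order and their Wiener integrals. arXiv:2609.13320.
\bibitem{NS} Nakamura, S. and Shimizu, Y. (2022). Estimating the finite-time ruin probability of a surplus with a long memory via Malliavin calculus. arXiv:2206.09441.
\bibitem{Nualart} Nualart, D. (2006). \textit{The Malliavin calculus and related topics.} 2nd ed. Springer, Berlin.
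\bibitem{RT} Richard, A. and Talay, D. (2016). H\"older continuity in the Hurst parameter of functionals of stochastic differential equations driven by fractional Brownian motion. arXiv:1605.03475.
\bibitem{Taqqu} Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{50}, 53--83.
\bibitem{WW} Walter, B. and Wiese, K. J. (2019). Sampling first-passage times of fractional Brownian motion using adaptive bisections. arXiv:1908.11634.
\end{thebibliography}
\end{document}
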